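# Small Lifts for Cores of $k$-Additive Games: For Large $k$, Any Monotonicity Order Above $k/2$ Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact linear extended formulations for the core of a $k$-additive $l$-monotone game on $n$ players, with $k$ fixed. Grabisch and Tiwary gave formulations of size $O(n^k)$ for $l\ge k-1$. They proved that the cone of such games is intractable for $2\le l\le k-2$, and asked whether the individual cores nevertheless have small formulations.

On the positive side, we show that they do whenever $l>k/2$, with at most finitely many exceptional pairs $(k,l)$. The formulation is exact and explicit. It has $O(n^{\lfloor k/2\rfloor+1})$ inequalities and can be written down with $O(n^k)$ arithmetic operations. It covers every $l>k/2$ once $k$ exceeds an absolute constant, and for all $k$ it covers those $l>k/2$ with $l\ge\min\{k-3,\,3k/4+1\}$.

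On the negative side, a standard parameter count shows that $\Omega(n^{k/2})$ inequalities can be necessary. So our exponent is within one of the best possible, and formulations with $O(n^l)$ inequalities do not always exist when $k>2l$. We do not decide whether polynomial size is possible for $k\ge 2l$.

## 1 Introduction

The core of a cooperative game consists of the ways to share the total worth against which no coalition can object. For a supermodular game its vertices are the marginal vectors, and the greedy algorithm optimizes over it. An algorithm, however, is not a description. To use the core inside a larger linear program one wants a small extended formulation, and supermodularity alone does not provide one.

Two classical parameters restrict a game further. A $k$-additive game is a polynomial of degree at most $k$. An $l$-monotone game has nonnegative mixed derivatives of orders $2,\dots,l$. Grabisch and Tiwary [14] found that the *cone* of games with both properties changes abruptly at $l=k-1$. From that order upwards its extreme rays involve at most $k$ players each. Below it, the cone has exponential extension complexity and is hard to recognize.

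Their formulations of the *core* split the game into these small pieces, and so they also stop at $l=k-1$. The first open question in [14] is whether cores at lower orders have polynomial-size formulations.

### 1.1 Our approach

Two questions guide this work:

1. How far below $l=k-1$ do exact polynomial-size formulations of the core exist?
2. How many inequalities do they need?

We split the slack $x^\sigma(S)-v(S)$ of a marginal vector instead of splitting the game. A coalition of size $2l-1$ is a union of two $l$-sets that share one player, and we divide its contribution between derivatives in such $l$-sets. One kind of derivative is evaluated at points that depend only on $S$, and the other at points that depend only on $\sigma$. The formulation uses the nonnegativity of these derivatives but never has to certify it. This is why the hardness of the cone is no obstacle.

The difficulty is to make the division nonnegative for coalitions of all sizes at once. At $k=2l-1$ this requires a Markov-type inequality whose constant tends to the largest value we can afford.

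Our results are as follows. Throughout, $2\le l\le k$ are fixed.

1. **Cores at every order $l>k/2$, for large $k$.** There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $l>k/2$, the core of every $k$-additive $l$-monotone game has an explicit exact formulation with $O(n^{\lfloor k/2\rfloor+1})$ inequalities (Theorem 16).

2. **Cores at high orders, for every $k$.** The same holds for all $k$ if $l>k/2$ and $l\ge\min\{k-3,\,3k/4+1\}$ (Theorem 10). This includes every pair with $l>k/2$ and $k\le 8$.

3. **The exponent.** Some $k$-additive $k$-monotone games with real coefficients need $\Omega(n^{k/2})$ inequalities (Theorem 18).

It follows that, for all but finitely many pairs with $k\ne 2l$, all these cores have extension complexity $O(n^l)$ if and only if $k<2l$. In particular, for large $k$ the cores have small lifts at about half of the orders where the cone is intractable.

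### 1.2 Related work

The vertices of the core of a supermodular game were determined by Edmonds [8] and Shapley [21]. Flow methods handle nonnegative Möbius coefficients [6] and supermodular cubics [2]. Recognizing supermodular quartics is already hard [5, 13]. The closest work is [14], whose formulations have $O(n^k)$ inequalities and require $l\ge k-1$. Deza and Hall [7] study sum-of-squares certificates for submodularity; we assume no certificate of any kind.

Without a degree bound, small lifts do not exist in general. Rothvoß [20] proved this for matroid polytopes by counting, and Pelleriti and Pokutta [18] recently gave explicit examples. Our lower bound is a direct application of the transcendence argument of Fiorini, Rothvoß and Tiwary [12], in the form given by Kwan, Sauermann and Zhao [15].

Constructing lifts by factoring the slack matrix goes back to Yannakakis [23]; see [10] for the interpretation by protocols and [1] for its use on matroids. What we call local functions give rise to the nonnegative juntas of [3]. The analogous factorization of Bregman divergences of convex polynomials is surveyed in [11]. Our splitting was suggested by two-point Hermite interpolation written with polar forms [19]. Erdélyi [9] relates Markov inequalities for higher-order monotone polynomials to extreme zeros of Jacobi polynomials. The same relation underlies Section 3, where we prove the versions we need.

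## 2 Preliminaries

We write $(x)_g=x(x-1)\cdots(x-g+1)$ and $X^{[i]}=X^i/i!$. The indicator vector of a set $L$ is $1_L$.

### 2.1 Polyhedra and computation

An *extended formulation* of a polytope is a system of linear equations and inequalities whose solution set projects onto it. The *extension complexity* $\mathrm{xc}$ is the least number of inequalities in such a system. Given a formulation, membership testing, valid-inequality testing, separation and optimization each reduce to a linear program of comparable size [14, Section 2.1.2].

### 2.2 Cooperative games

A *game* on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. Its *core* is
$$C(v)=\{x\in\mathbb R^N : x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.$$
The Möbius coefficients are defined by $v(S)=\sum_{K\subseteq S}m^v(K)$. The game is *$k$-additive* if $m^v(K)=0$ for $|K|>k$. Its multilinear extension [17] and the mixed derivatives of that extension are
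$$V(z)=\sum_K m^v(K)\prod_{i\in K}z_i,\qquad \partial_AV(z)=\sum_{K\supseteq A}m^v(K)\prod_{i\in K\setminus A}z_i .$$
By [4] and multilinearity, $v$ is *$l$-monotone* if and only if $\partial_AV\ge0$ on $[0,1]^N$ for all $A$ with $2\le|A|\le l$.

Let $\sigma$ be a linear order on $N$, with later players called *higher*. The *marginal vector* $x^\sigma$ pays each coefficient $m^v(K)$ to the highest player of $K$. If $v$ is $2$-monotone, then $C(v)$ is the convex hull of the marginal vectors [8, 21].

### 2.3 Power series as functionals

Fix $d\ge0$. Let $\mathcal P_d$ be the set of polynomials of degree at most $d$ that are nonnegative on $[0,1]$. For a formal power series $M(\theta)=\sum_g M_g\theta^g$ and a polynomial $p(t)=\sum_{j\le d}p_jt^j$, put
$$M[j]=\sum_{g=0}^d M_g\frac{(d-j)_g}{(d)_g},\qquad \langle M,p\rangle=\sum_{j=0}^d p_j\,M[j].$$
We call $M$ *$d$-positive* if $\langle M,p\rangle\ge0$ for all $p\in\mathcal P_d$.

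A polynomial $q$ of degree at most $e$ corresponds to the form $Q(\xi_0,\xi_1)$ of degree $e$ with $q(t)=Q(1-t,t)$. Write $\partial=\partial/\partial\xi_0$. Then $\partial Q$ corresponds to the polar derivative $D_eq=eq-tq'$.

Let $\mathbb E_{r,b}$ denote expectation when $\xi_0,\xi_1$ are independent Gamma variables of shapes $r,b$ and scale $1$. Shape $0$ means the constant $0$. For integers $r,b\ge1$,
$$\mathbb E_{r,b}Q=\frac{(r+b+e-1)!}{(r-1)!\,(b-1)!}\int_0^1q(t)\,t^{b-1}(1-t)^{r-1}dt. \tag{1}$$
Let $\mu_r$ have density $r(1-t)^{r-1}$ on $[0,1]$ for $r\ge1$, and let $\mu_0$ be the unit mass at $1$.

**Lemma 1.** *Let $P$ be the form of degree $d$ corresponding to $p$.*

*(a) The moment generating series of a nonnegative measure on $[0,\infty)$ with finite moments is $d$-positive.*

*(b) If $M=\theta^g(1-\theta)^{-r}$ with $r\ge0$ and $0\le g\le d$, then*
$$\langle M,p\rangle=\frac{\mathbb E_{r,1}\partial^gP}{d!},\qquad M[j]=\frac{(d-j)_g\,(r+d-g)!\,j!}{d!\,(r+j)!}.$$
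*In particular, $\langle(1-\theta)^{-r},p\rangle=\binom{r+d}{r}\int p\,d\mu_r$.*

*Proof.* The monomial $t^j$ corresponds to $\xi_1^j(\xi_0+\xi_1)^{d-j}$. Checking on monomials gives $\langle\theta^g,p\rangle=\frac1{d!}\int_0^\infty\partial^gP(0,\xi)e^{-\xi}d\xi$. By Taylor's formula,
$$\langle\theta^ge^{G\theta},p\rangle=\frac1{d!}\int_0^\infty\partial^gP(G,\xi)\,e^{-\xi}d\xi .$$
For $g=0$, $G\ge0$ and $p\in\mathcal P_d$ this is nonnegative, which proves (a). Averaging over a Gamma variable $G$ of shape $r$ gives the first formula in (b). The others follow by taking $p=t^j$. ∎

We also use the Nikolskii inequality
$$\max_{[0,1]}|q|\le(e+1)^2\int_0^1|q|\qquad(\deg q\le e). \tag{2}$$
It follows by expanding $q$ in the Legendre polynomials of $[0,1]$, which are bounded by $1$ and have squared norms $1/(2i+1)$.

## 3 Inequalities for nonnegative polynomials

Integrals without limits are over $[0,1]$.

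**Lemma 2.** *Let $w=t^{b-1}(1-t)^\alpha$ with $b\ge1$ and $\alpha\ge0$. If $\deg q\le e$, then*
$$\int(D_eq)^2(1-t)w\le e(e+b)\int q^2w .$$

*Proof.* Integration by parts gives $\int(D_eq)(D_e\tilde q)(1-t)w=\int q\,(\mathcal L\tilde q)\,w$, where
$$\mathcal Lt^j=(e-j)\left[(e+j+b)t^j-(e+j+b+\alpha+1)t^{j+1}\right].$$
On polynomials of degree at most $e$, the operator $\mathcal L$ is self-adjoint for $w$ and triangular. Its eigenvalues are $(e-j)(e+j+b)\le e(e+b)$. ∎

For $r\ge1$ and nonzero $p\in\mathcal P_d$, define
$$B_g=\frac{\langle\theta^g(1-\theta)^{-r},p\rangle}{\langle(1-\theta)^{-r},p\rangle}=\frac{\mathbb E_{r,1}\partial^gP}{\mathbb E_{r,1}P}. \tag{3}$$
Thus $B_0=1$, and $B_g=0$ for $g>d$. Part (b) of the next lemma is the estimate needed at $k=2l-1$.

**Lemma 3.** *(a) If $r\ge d+3$, then $|B_g|\le1$ for all $g$.*

*(b) There is an absolute constant $c_0>0$ such that, for all sufficiently large $d$ and $d-d^{1/4}\le r\le d$, we have $|B_g|\le\exp(-c_0\,g\,d^{-2/3})$ for all $g$.*

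*Proof.* Let $s\in\{r,r+1\}$, $b\in\{1,2\}$ and $e\ge1$ satisfy $2e+b-1\le d$. Put $w=t^{b-1}(1-t)^{s-1}$.

*Step 1: removing a factor $1-t$.* Let $\zeta^2$ be the minimum of $\int f^2(1-t)w$ over polynomials $f$ of degree less than $e$ with $\int f^2w=1$. Let $\pi_i$ and $\tilde\pi_i$ be the orthonormal polynomials for $w$ and $(1-t)w$. The contiguous relation and the norms of the Jacobi polynomials [16, §§18.3, 18.9] give $\pi_i=\alpha_i\tilde\pi_i-\beta_i\tilde\pi_{i-1}$, with $\alpha_i,\beta_i\ge0$ and
$$\alpha_i^2=\frac{(i+s)(i+s+b-1)}{(2i+s+b-1)(2i+s+b)},\qquad \beta_i^2=\frac{i(i+b-1)}{(2i+s+b-2)(2i+s+b-1)}.$$
Write a minimizer as $\sum_{i<e}f_i\pi_i$ and put $f_e=0$. Then $\zeta^2=\sum_i(\alpha_if_i-\beta_{i+1}f_{i+1})^2$, so Cauchy–Schwarz gives
$$\zeta\ge\min_{i<e}\alpha_i-\sum_{i=1}^{e-1}\beta_i|f_{i-1}f_i|. \tag{4}$$
Put $\lambda(x)=x/(2x+s)$. Since $i+1\le e\le s$, the formulas above yield
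$$\alpha_i\ge\frac{i+s}{2i+s+2}\ge\frac{e+s-1}{2e+s},\qquad\beta_i\le\lambda(i+1)\le\lambda(e).$$
Hence $\zeta\ge(s-1)/(2e+s)$.

In case (b) we need more. Here $\alpha_i\ge\frac34-O(d^{-3/4})$. The function $\lambda$ is concave, with $\lambda(d/2)=\frac14+O(d^{-3/4})$ and $\lambda'(d/2)\ge1/(5d)$. So, with $J=e-i$, the coefficients of the terms of the sum in (4) that involve $f_i$ are at most
$$\Lambda_J=\tfrac14-\tfrac J{5d}+O(d^{-3/4}),$$
and $\Lambda_J\ge\frac18$. Apply
$$2|f_{i-1}f_i|\le\frac{u_i}{u_{i-1}}f_{i-1}^2+\frac{u_{i-1}}{u_i}f_i^2,\qquad u_i=\sqrt{e-i}.$$
The total coefficient of $f_i^2$ is then at most
$$\Lambda_J\frac{\sqrt{1+1/J}+\sqrt{1-1/J}}2\le\Lambda_J\Bigl(1-\frac1{8J^2}\Bigr)\le\frac14-\frac J{5d}-\frac1{64J^2}+O(d^{-3/4}).$$
This is $\frac14-\Omega(d^{-2/3})$, uniformly in $J$. Therefore $\zeta\ge\frac12+\Omega(d^{-2/3})$.

*Step 2: squares.* Let $Q$ be a form of degree $e$. By (1), Lemma 2 and the definition of $\zeta$,
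$$\left(\frac{\mathbb E_{s,b}(\partial Q)^2}{\mathbb E_{s,b}Q^2}\right)^{1/2}\le\frac{2e+b}{2\zeta\,(2e+s-1)}.$$
In case (a) the right side is at most $\frac{(d+1)s}{2(s-1)^2}\le\frac12$. In case (b) it is at most $\frac{d+2}{2\zeta(d+s-1)}\le\frac12-\Omega(d^{-2/3})$.

So it is at most $\gamma/2$, where $\gamma=1$ in (a), and $\gamma=1-c\,d^{-2/3}$ with an absolute $c>0$ in (b). Iterating, and using Leibniz's rule and Cauchy–Schwarz, we obtain
$$|\mathbb E_{s,b}\partial^g(Q^2)|\le\gamma^g\,\mathbb E_{s,b}Q^2.$$
This also holds for constant $Q$.

*Step 3: nonnegative polynomials.* By the Markov–Lukács theorem [22, Theorem 1.21.1], $P$ is a sum of forms $\xi_0^\epsilon\xi_1^{b-1}Q^2$ of degree $d$, with $\epsilon\in\{0,1\}$ and $b\in\{1,2\}$. The factor $\xi_1^{b-1}$ turns $\mathbb E_{r,1}$ into $\mathbb E_{r,b}$, so Step 2 handles $\epsilon=0$.

For $\epsilon=1$, use $\mathbb E_{r,b}(\xi_0H)=r\,\mathbb E_{r+1,b}H$ and $\mathbb E_{r,b}H=\mathbb E_{r+1,b}(H-\partial H)$. They give
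$$\mathbb E_{r,b}\partial^g(\xi_0Q^2)=(r-g)\,\mathbb E_{r+1,b}\partial^g(Q^2)+g\,\mathbb E_{r+1,b}\partial^{g-1}(Q^2).$$
Consequently, for $1\le g\le d$,
$$|B_g|\le\frac{|r-g|\gamma^g+g\gamma^{g-1}}r .$$
In case (a) this equals $1$. In case (b) it equals $\gamma+(1-\gamma)/r$ for $g=1$, is at most $\gamma^{g-1}$ for $2\le g\le r$, and is at most $2\gamma^{g-1}$ for $r<g\le d$. For large $d$ each of these is at most $\gamma^{g/2}$. ∎

When $r$ is much smaller than $d$ we use a cruder bound.

**Lemma 4.** *For all integers $r,g\ge0$ and all $p\in\mathcal P_d$,*
$$|\langle\theta^g(1-\theta)^{-r},p\rangle|\le(r+d+1)^3\,2^{r+d}\int p(t)(1-t)^r\,dt .$$

*Proof.* We may assume $g\le d$. Put $e=d-g$, $\alpha=2r+g$ and $f=D_{e+1}\cdots D_d\,p/(d)_g$. By Lemma 1 the pairing equals $\binom{r+e}{r}\int f\,d\mu_r$. Applying Lemma 2 $g$ times and then (2),
$$\int f^2(1-t)^\alpha\le\frac{d+1}{e+1}\int p^2(1-t)^{2r}\le\frac{d+1}{e+1}\,(r+d+1)^4\Bigl(\int p\,(1-t)^r\Bigr)^2 .$$
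Expand $f=\sum_{i\le e}f_iJ_i$ in the Jacobi polynomials $J_i={}_2F_1(-i,i+\alpha+1;1;t)$. They are orthogonal for $(1-t)^\alpha$, with squared norms $1/(2i+\alpha+1)$. We have $\sum_{i\le e}(2i+\alpha+1)=(e+1)(d+2r+1)$ and $(d+1)(d+2r+1)\le(r+d+1)^2$. So Cauchy–Schwarz gives
$$\sum_i|f_i|\le(r+d+1)^3\int p\,(1-t)^r.$$
By the Chu–Vandermonde identity, $|\int J_i\,d\mu_r|=\binom{r+g+i}{i}\big/\binom{r+i}{i}$, which is nondecreasing in $i$. Hence $\binom{r+e}{r}|\int J_i\,d\mu_r|\le\binom{r+d}{e}\le2^{r+d}$, and the claim follows. ∎

**Lemma 5.** *Let $0\le c\le r$. The series $M=(1-\theta^c)(1-\theta)^{-r}$ is $d$-positive if $c\le1$, or $r\ge d+3$, or $d\le3$.*

*Proof.* Lemma 1(a) covers $c\le1$ and $c>d$, and Lemma 3(a) covers $r\ge d+3$. This leaves $2\le c\le d\le3$.

The functional sends $\xi_0^g\xi_1^{d-g}$ to $M_g/\binom dg$, and all $M_g$ are nonnegative. By the Markov–Lukács theorem it suffices to check $M_1^2\le3M_0M_2$ and $M_2^2\le3M_1M_3$. For $c=2$,
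$$(M_0,\dots,M_3)=\Bigl(1,\ r,\ \tfrac{(r-1)(r+2)}2,\ \tfrac{r(r-1)(r+4)}6\Bigr).$$
The conditions become $r^2+3r\ge6$ and $(r-1)(r+2)^2\le2r^2(r+4)$, which hold for $r\ge2$. For $c=3$ the coefficients are $1,\ r,\ \binom{r+1}2,\ \binom{r+2}3-1$. The first condition is immediate, and the second becomes $r(r+1)(r+3)\ge12$. ∎

## 4 The core of $k$-additive $l$-monotone games

Put
$$\rho=\lfloor k/2\rfloor,\qquad h=\rho+1,\qquad d=k-h,\qquad\kappa=\binom k\rho^{-1}.$$
In Subsections 4.1–4.3, $v$ is $k$-additive and $l$-monotone with $l>k/2$, that is, $l\ge h$.

A *ray polynomial* is a polynomial $p(t)=\partial_AV(t1_L)$ with $|A|=h$ and $L\subseteq N$. Every ray polynomial lies in $\mathcal P_d$.

### 4.1 The formulation

#### Words

Given coalitions $K,S$ and an order $\sigma$, list the players of $K$ from highest to lowest. Write $1$ for a member of $S$ and $0$ for a nonmember. This gives a word $w(K,S,\sigma)$.

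For a word $w$ with $h\le|w|\le k$, let $y$ be its number of zeros, and put $j=|w|-h$ and $\delta=k-|w|=d-j$. Let $I_u(w)$ be $1$ if $w$ begins with $u$, and $0$ otherwise. For a function $F$ on such words, define
$$F^v(S,\sigma)=\sum_{h\le|K|\le k}m^v(K)\,F(w(K,S,\sigma)).$$

Let $\chi_{A,B}(S)$ be the indicator of $S\cap A=B$. We call $F$ *local* if, for every $\sigma$, the function $F^v(\cdot,\sigma)$ is a nonnegative combination of indicators $\chi_{A,B}$ with $|A|\le h$. Local functions form a convex cone.

Let $F_0(w)=1$ if $w$ begins with $1$ and contains a zero, and $F_0(w)=0$ otherwise. By the definition of $x^\sigma$,
$$x^\sigma(S)-v(S)=F_0^v(S,\sigma)+\sum_{2\le|K|<h}m^v(K)\,F_0(w(K,S,\sigma)). \tag{5}$$
In the last sum $m^v(K)\ge0$, so that sum is already a nonnegative combination of indicators.

#### A test for locality

We compute with power series in a variable $W$, and $\equiv$ means equality modulo $W^{d+1}$. Put $T=X+Y+W$. The binomial theorem gives
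$$T^{[d]}M(W/T)\equiv\sum_{j=0}^dM[j]\,(T-W)^{[j]}\,W^{[d-j]}. \tag{6}$$
Let $\mathrm{Hyp}(r,c,s)$ be the law of the number of marked objects in a random $s$-subset of $r$ objects, of which $c$ are marked. Then
$$(X+\theta Y)^s(X+Y)^{r-s}=r!\sum_{c=0}^rX^{[r-c]}Y^{[c]}\,\mathbb E\,\theta^{c'},\qquad c'\sim\mathrm{Hyp}(r,c,s). \tag{7}$$
For $\theta=W/T$ we have
$$T=\frac{X+Y}{1-\theta},\qquad W=\frac{\theta(X+Y)}{1-\theta},\qquad X+W=\frac{X+\theta Y}{1-\theta}. \tag{8}$$

Fix a prefix $u$ of length $h-r$, where $0\le r\le\rho$. Let $i$ and $y'$ count the ones and zeros after $u$, so that $i+y'+\delta=r+d$. We say that series $M^0,\dots,M^r$ *represent* a function $F(i,y',\delta)$ if
$$\sum F(i,y',\delta)\,X^{[i]}Y^{[y']}W^{[\delta]}\equiv T^{[d]}\sum_{c=0}^rX^{[r-c]}Y^{[c]}M^c(W/T).$$
In that case we call $\langle M^c,p\rangle$ the *value* of $F$ at $(c,p)$. Representations and values can be added and scaled.

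**Lemma 6.** *If the value of $F$ is nonnegative for every $c$ and every ray polynomial $p$, then $I_uF$ is local.*

*Proof.* By (6), $F(i,y',\delta)=\sum_c\binom i{r-c}\binom{y'}cM^c[j]$. For the word of $K$, this is a sum over the $h$-sets $A\subseteq K$ that contain the $h-r$ highest players of $K$. The set $A$ contributes $M^{c(A)}[|K|-h]$, where $c(A)$ counts the zeros after $u$ in the word of $A$.

Exchanging the sums over $K$ and $A$ gives
$$(I_uF)^v(S,\sigma)=\sum_{|A|=h}I_u(w(A,S,\sigma))\,\bigl\langle M^{c(A)},\partial_AV(t1_{L(A)})\bigr\rangle,$$
where $L(A)$ is the set of players below the $(h-r)$-th highest player of $A$. For fixed $\sigma$, each summand is nonnegative and depends only on $S\cap A$. ∎

Let $\varphi_{s,m}(y)=(m-y)_s/(m)_s$. It is the probability that a random $s$-subset of an $m$-set avoids $y$ given elements.

**Lemma 7.** *Let $s\le r$ and $m\ge r+d$. Then $\varphi_{s,m}(y')$ is represented by*
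$$M^c=\binom{r+d}r^{-1}\frac{\mathbb E\,\theta^{c'}}{(1-\theta)^r},\qquad s'\sim\mathrm{Hyp}(m,r+d,s),\quad c'\sim\mathrm{Hyp}(r,c,s').$$
*For $r\ge1$ its value is therefore $\mathbb E B_{c'}\int p\,d\mu_r$. The constant $1$ has value $\int p\,d\mu_r$. The function $I_u$ is local, and so is $I_u\,y'$ if $r\ge1$.*

*Proof.* Conditioning on the intersection with a fixed $(r+d)$-set gives $\varphi_{s,m}=\mathbb E\,\varphi_{s',r+d}$. The generating polynomial of $\varphi_{s',r+d}$ is $(X+W)^{s'}T^{r+d-s'}/(r+d)!$. Factor out $T^{[d]}$ and apply (8) and (7).

The constant $1$ is the case $s=0$. Finally, $y'=(r+d)(1-\varphi_{1,r+d}(y'))$ is represented by nonnegative multiples of $(1-\theta)^{1-r}$. Locality follows from Lemmas 1 and 6. ∎

#### Splitting the slack

Fix a series $\psi$ with rational coefficients and $\psi(0)=1$, to be chosen later. Put $f=1-(1-\theta)\psi$.

Consider a word $w=1^a0w'$ of length $h$, where $w'$ has $c$ zeros. If $c\le d$, define
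$$R_w(\theta)=\kappa\,\frac{(d)_c}{(\rho)_c}\cdot\frac{1-\mathbb E f^{a'}}{(1-\theta)^{\rho-c}},\qquad a'\sim\mathrm{Hyp}(\rho-c,\,a,\,d-c). \tag{9}$$
Put $R_w=0$ if $c>d$ or $w=1^h$. For an $h$-set $A$ and an order $\pi$ on $A$, let
$$\Phi_{A,\pi}(S)=\bigl\langle R_{w(A,S,\pi)},\,\partial_AV(t1_S)\bigr\rangle=\sum_{K\supseteq A,\ K\setminus A\subseteq S}m^v(K)\,R_{w(A,S,\pi)}[\,|K|-h\,].$$
This is a multilinear polynomial in $1_S$ of degree at most $k$. It has $O(n^{k-h})$ monomials, and each coefficient is a fixed rational multiple of a Möbius coefficient.

Put $Z=U+X+W$. For $\delta\le d$, let $E_a(i,y',\delta)$ be the coefficient of $U^{[a]}X^{[i]}Y^{[y']}W^{[\delta]}$ in
$$\mathcal E=\kappa\,Z^{[\rho]}\bigl(T-(\psi(W/Z)-1)\,U\bigr)^{[d]}.$$
We regard $E_a$ as a function of the letters after the prefix $1^a0$. Modulo $W^{d+1}$, $\mathcal E$ is a polynomial of degree at most $\rho$ in $U$, so $E_a=0$ for $a>\rho$.

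**Lemma 8.** *We have $F_0^v(S,\sigma)=\sum_{|A|=h}\Phi_{A,\sigma|_A}(S)+F_1^v(S,\sigma)$, where*
$$F_1=I_1\cdot\bigl(1-\varphi_{\rho,k}(y)\bigr)+\sum_{a=1}^\rho I_{1^a0}\,E_a .$$

*Proof.* We compare the coefficients of $m^v(K)$. If $K\subseteq S$, all of them vanish.

Otherwise the word of $K$ is $1^a0$ followed by $i$ ones and $y'=y-1$ zeros. A set $A\subseteq K$ contributes only if it contains every zero, and in particular the first one. By (6), with $Z$ in place of $T$, the total contribution is the coefficient of $U^{[a]}X^{[i]}Y^{[y']}W^{[\delta]}$ in
$$Z^{[d]}\sum_{a_1+i_1+c=\rho}U^{[a_1]}X^{[i_1]}Y^{[c]}\,R_{1^{a_1}01^{i_1}0^c}(W/Z).$$
For $\theta=W/Z$ we have $Z=(U+X)/(1-\theta)$ and $Z-\psi U=(fU+X)/(1-\theta)$. So by (7) and (9) this expression equals
$$\kappa Z^{[\rho]}\left((Z+Y)^{[d]}-(Z+Y-\psi U)^{[d]}\right)=\kappa Z^{[\rho]}(Z+Y)^{[d]}-\mathcal E .$$
The required coefficient is $\kappa\binom{k-y}\rho-E_a=\varphi_{\rho,k}(y)-E_a$. For $a\ge1$ this is $F_0-F_1$. For $a=0$ it is zero, because the expression vanishes at $U=0$; in that case $F_0=F_1=0$ as well. ∎

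Let $Q_\psi(v)$ be the polyhedron in the variables $x$, $\lambda_{A,\pi}$ and $\nu_{A,B}$ defined by
$$\lambda\ge0,\qquad\nu\ge0,\qquad x(N)=v(N),$$
$$x(S)-v(S)=\sum_{|A|=h}\ \sum_\pi\lambda_{A,\pi}\Phi_{A,\pi}(S)+\sum_{|A|\le h}\ \sum_{B\subseteq A}\nu_{A,B}\,\chi_{A,B}(S). \tag{10}$$
Here (10) is an identity of multilinear polynomials in $1_S$, imposed by equating coefficients. The system has $O(n^h)$ variables and inequalities, and $O(n^k)$ equations and nonzero entries. It can be written down with $O(n^k)$ arithmetic operations.

**Theorem 9.** *If every $\Phi_{A,\pi}$ is nonnegative and $F_1$ is local, then $Q_\psi(v)$ projects onto $C(v)$.*

*Proof.* The right side of (10) is nonnegative, so the projection lies in the core. Conversely, fix $\sigma$. Set $\lambda_{A,\pi}=1$ if $\pi=\sigma|_A$, and $0$ otherwise. By (5), Lemma 8 and locality, some $\nu\ge0$ satisfies (10) with $x=x^\sigma$. So the projection contains every marginal vector. ∎

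### 4.2 The easy case: $l\ge\min\{k-3,\,3k/4+1\}$

**Theorem 10.** *Let $l>k/2$ and $l\ge\min\{k-3,\,3k/4+1\}$. For every $k$-additive $l$-monotone game $v$, the polyhedron $Q_\psi(v)$ with $\psi=1$ is an extended formulation of $C(v)$.*

*Proof.* We first show that, for every ray polynomial $p$,
$$\langle M,p\rangle\ge0\qquad\text{for }M=(1-\theta^c)(1-\theta)^{-r},\quad 0\le c\le r. \tag{11}$$
Put $e=l-h$. By $l$-monotonicity, $p,p',\dots,p^{(e)}$ are nonnegative on $[0,1]$. By Lemma 1,
$$M[j]=\frac{(r+d)!\,j!}{d!\,(r+j)!}\Bigl(1-\frac{(d-j)_c}{(r+d)_c}\Bigr)\ge0 .$$
So the terms $p_jM[j]$ with $j<e$ are nonnegative. The same formula shows that the remaining terms add up to a positive multiple of
$$\bigl\langle(1-\theta^c)(1-\theta)^{-(r+e)},\,p^{(e)}\bigr\rangle,$$
where the pairing is now taken in degree $d-e=k-l$. Lemma 5 applies if $k-l\le3$ or $c\le1$. Otherwise $r\ge2$ and $l\ge3k/4+1$. Then $r+e\ge k-l+3$, and Lemma 5 applies again. This proves (11).

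With $\psi=1$ we have $f=\theta$, so (9) and (11) give $\Phi_{A,\pi}\ge0$.

It remains to treat $F_1$. For $0\le a\le\rho$ put $r=\rho-a$ and
$$\omega_a=\kappa\binom{r+d}r. \tag{12}$$
The coefficient of $U^{[a]}$ in $\mathcal E$ is $\kappa(X+W)^{[r]}T^{[d]}$. Hence $E_a=\omega_a\varphi_{r,r+d}(y')$.

Extend a word to length $k$ by appending blanks, and choose $\rho$ of its positions at random. The first unchosen position is $a+1$ with probability $\omega_a$. Conditioning on that position,
$$\varphi_{\rho,k}(y)=\sum_{a=0}^\rho\omega_a\,(I_{1^{a+1}}+I_{1^a0})\,\varphi_{r,r+d}(y'),$$
where $y'$ counts the zeros after position $a+1$. Substituting into the definition of $F_1$,
$$F_1=\sum_{a=0}^\rho\omega_a\Bigl[\,\sum_{b=1}^aI_{1^b0}+I_{1^{a+1}}\bigl(1-\varphi_{r,r+d}(y')\bigr)\Bigr].$$
Every term is local by Lemmas 6 and 7 and by (11). Now apply Theorem 9. ∎

For example, let $(k,l)=(5,3)$. The nonzero weights $(R_w[0],R_w[1],R_w[2])$ are $(\frac12,\frac15,\frac1{10})$ for $w=110$, $(\frac3{10},\frac3{20},\frac1{10})$ for $w=101$, and $(\frac1{10},\frac1{10},\frac1{10})$ for $w=100$.

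### 4.3 The hard case: $l=\lfloor k/2\rfloor+1$

We now assume only that $v$ is $h$-monotone. If $k$ is even, regard $v$ as $(k+1)$-additive. This changes neither $h$ nor the bounds on the size of $Q_\psi(v)$, because the added coefficients are zero. So let $k=2\rho+1$ and $d=\rho$. Throughout this subsection $\rho$ is sufficiently large, and all implied constants are absolute.

Inequality (11) is no longer available for small $r$. We therefore choose a different $\psi$, which makes the functions $\Phi_{A,\pi}$ nonnegative outright. The price is an error in $E_a$. It decays geometrically in $a$, and we pay for it out of the first term of $F_1$.

#### Choosing the series

Take
$$\psi(\theta)=\frac2{1-\theta/3}-\frac1{1-\theta/4}. \tag{13}$$
Its coefficients are positive, $\psi(0)=1$, and $\psi(1)=5/3$. What will matter is that $\psi(1)<2$.

**Lemma 11.** *Every $\Phi_{A,\pi}$ is nonnegative.*

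*Proof.* Let $G_1,G_2,\dots$ be independent exponential variables of mean $1$. Put $\epsilon(G)=1-6e^{-2G}+4e^{-3G}$, which lies in $[-1,1]$ for $G\ge0$. Then
$$\mathbb E\,e^{\theta G_1}=\frac1{1-\theta},\qquad\mathbb E\,\epsilon(G_1)e^{\theta G_1}=\frac1{1-\theta}-\psi=\frac f{1-\theta}.$$
Since $d=\rho$, we have $a'=a\le\rho-c$ in (9). Hence
$$R_w=\kappa\,\mathbb E\Bigl[\bigl(1-\epsilon(G_1)\cdots\epsilon(G_a)\bigr)\,e^{\theta(G_1+\dots+G_{\rho-c})}\Bigr].$$
This is $d$-positive by Lemma 1(a). ∎

**Lemma 12.** *Let $1\le a\le\rho$ and $r=\rho-a$. Then $E_a$ is represented by series $\kappa N_c(\theta)(1-\theta)^{-r}$, where each $N_c$ is a polynomial whose coefficients have absolute values summing to at most $(5/3)^a$.*

*Proof.* Write $(\psi-1)^b=\sum_{g\ge0}\eta_{b,g}\theta^{b+g}$. Here $\eta_{b,g}\ge0$ and $\sum_g\eta_{b,g}=(2/3)^b$. Then
$$\mathcal E\equiv\frac\kappa{\rho!^2}\sum_{b+g\le\rho}(-1)^b\binom\rho b\eta_{b,g}\,U^bW^{b+g}\,T^{\rho-b}Z^{\rho-b-g}.$$
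Expand $Z=U+(X+W)$ and apply (8) with $\theta=W/T$. The coefficient of $U^{[a]}$ is
$$\frac{\kappa\,T^{[\rho]}}{(1-\theta)^r}\cdot\frac{a!}{\rho!}\sum_{b\le a,\ g\le r}(-1)^b\binom\rho b\binom{\rho-b-g}{a-b}\eta_{b,g}\,\theta^{b+g}(X+Y)^g(X+\theta Y)^{r-g}.$$
By (7) this has the required form, and the absolute values of the coefficients of $N_c$ sum to at most
$$\frac{a!\,r!}{\rho!}\sum_{b\le a}\binom\rho b\binom{\rho-b}{a-b}\Bigl(\frac23\Bigr)^b=\sum_{b\le a}\binom ab\Bigl(\frac23\Bigr)^b=\Bigl(\frac53\Bigr)^a.\qquad∎$$

#### Setting aside a reserve

Put $a_0=\lfloor\rho^{1/4}\rfloor$ and $s=\rho-a_0$. We write $F_1=H_1+H_2+H_3$, where
$$\begin{aligned}
H_1&=I_1\cdot\Bigl[\bigl(1-\varphi_{\rho,k}(y)\bigr)-\tfrac9{10}\bigl(1-\varphi_{s,k}(y)\bigr)-\rho^{-2}y\Bigr],\\
H_2&=\tfrac9{10}\,I_1\cdot\bigl(1-\varphi_{s,k}(y)\bigr)+\sum_{1\le a\le a_0}I_{1^a0}E_a,\\
H_3&=\rho^{-2}I_1\,y+\sum_{a_0<a\le\rho}I_{1^a0}E_a .
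\end{aligned}$$

**Lemma 13.** *$H_1$ is local.*

*Proof.* Use the prefix $u=1$, so that $r=\rho$. Fix a nonzero ray polynomial $p$, and divide all values by $\int p\,d\mu_\rho$. For $c=0$ the value of the bracket is zero, so let $c\ge1$. By Lemma 3(b), $|B_g|\le e^{-\tau g}$ with $\tau=c_0\rho^{-2/3}$.

Apply Lemma 7 to either $\varphi_{\rho,k}$ or $\varphi_{s,k}$. Since $k=r+d+1$, we always have $s'\ge\rho-a_0-1$. Hence $c'\ge c-a_0-1$, and $c'\ne c$ has probability at most $c(a_0+1)/\rho$. Therefore
$$|\mathbb EB_{c'}-B_c|\le\frac{2c(a_0+1)}\rho\,e^{-\tau(c-a_0-1)}=O(\rho^{-1/12})\,\tau c\,e^{-\tau c}\le O(\rho^{-1/12})\,(1-e^{-\tau c}).$$
The value of $y$ is $2c(1-B_1)\le4\rho$. So the value of the bracket is at least
$$\Bigl(\tfrac1{10}-O(\rho^{-1/12})\Bigr)(1-e^{-\tau c})-\frac4\rho .$$
This is positive, because $1-e^{-\tau c}\ge\tau/2$. Now apply Lemma 6. ∎

#### Words with an early zero

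**Lemma 14.** *$H_2$ is local.*

*Proof.* Split $I_1=I_{1^{a_0+1}}+\sum_{1\le a\le a_0}I_{1^a0}$. For each of these prefixes $s\le r\le\rho$, so $|B_g|\le1$ by Lemma 3(b). Hence $1-\varphi_{s,m}(y')$ has nonnegative values for $m\in\{k-1,k\}$. This settles the prefix $1^{a_0+1}$.

After the prefix $1^a0$ we have $y=y'+1$, and
$$1-\varphi_{s,k}(y)=\frac sk+\Bigl(1-\frac sk\Bigr)\bigl(1-\varphi_{s,k-1}(y')\bigr).$$
So the first term of $H_2$ has value at least $\frac{9s}{10k}\int p\,d\mu_r$.

By Lemma 12, the value of $E_a$ has modulus at most $\omega_a(5/3)^a\int p\,d\mu_r$, with $\omega_a$ as in (12). Now $\omega_0=\frac{\rho+1}{2\rho+1}$ and $\omega_{a+1}/\omega_a=\frac{\rho-a}{2\rho-a}\le\frac12$. Thus for $a\ge1$,
$$\omega_a\Bigl(\frac53\Bigr)^a\le\frac56\cdot\frac{\rho+1}{2\rho+1}=\frac5{12}+o(1),\qquad\text{whereas}\qquad\frac{9s}{10k}=\frac9{20}-o(1).$$
The total value is nonnegative, and Lemma 6 applies. ∎

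#### Words with a late zero

**Lemma 15.** *$H_3$ is local.*

*Proof.* Let $a>a_0$ and put $\varepsilon=\rho^{-5}$. We have $\kappa\le(k+1)2^{-k}$. By Lemmas 12 and 4, the value of $E_a$ has modulus at most
$$k^4\Bigl(\frac56\Bigr)^a\int p\,(1-t)^r\le\varepsilon\int p\,(1-t)^r .$$
If $a<\rho$, then $r\ge1$ and the last integral is at most $\int p\,d\mu_r$. So $I_{1^a0}(E_a+\varepsilon)$ is local.

If $a=\rho$, then $r=0$. The function $1/(j+1)$ is represented by $\frac1{(d+1)(1-\theta)}$ and has value $\int p$. So $I_{1^\rho0}\bigl(E_\rho+\frac\varepsilon{j+1}\bigr)$ is local.

Put $J_a=I_{1^a}\,y$. The function $J_1$ is local, and $\varepsilon(1+h^2)\le\rho^{-2}$. It therefore suffices to prove that
$$J_1-\sum_{a_0<a<\rho}I_{1^a0}\qquad\text{and}\qquad h^2J_1-\frac{I_{1^\rho0}}{j+1} \tag{14}$$
are local.

We have $J_a=I_{1^a0}+I_{1^a0}\,y'+J_{a+1}$. By Lemma 7, the first two terms are local for $a<\rho$, and $J_\rho$ is local. So the first function in (14) is local, and so is $J_1-J_{\rho-1}$. It remains to treat
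$$F=h^2J_{\rho-1}-\frac{I_{1^\rho0}}{j+1}.$$

Fix $\sigma$. Let $D$ be a set of $\rho-1$ players and let $i$ be a player below all of $D$. Let $L'$ be the set of players above $i$ and below all of $D$, and let $L$ be the set of players below $i$. Put
$$\Psi(z)=\partial_{D\cup\{i\}}V(z)-m^v(D\cup\{i\}),\qquad b_q=\int\partial_q\Psi(t1_L)\,dt\quad(q\in L').$$
Since $|D\cup\{i\}|=h-1$, the function $\Psi$ is nondecreasing on the cube and $b_q\ge0$. Also $\Psi(0)=0$.

Group the coalitions $K$ by their $\rho-1$ highest players $D$ and a zero $i$. This gives
$$F^v(S,\sigma)=\sum_{D\subseteq S,\ i\notin S}\Bigl(h^2\,\Psi(1_{L'}+1_L)-\sum_{q\in L'}b_q+\sum_{q\in L'\setminus S}b_q\Bigr). \tag{15}$$
For fixed $t\in[0,1]$, the derivative of $u\mapsto\Psi(u1_{L'}+t1_L)$ lies in $\mathcal P_\rho$. By (2), evaluated at $u=0$,
$$\sum_{q\in L'}\partial_q\Psi(t1_L)\le h^2\bigl(\Psi(1_{L'}+t1_L)-\Psi(t1_L)\bigr)\le h^2\,\Psi(1_{L'}+1_L).$$
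Integrating over $t$ gives $\sum_{q\in L'}b_q\le h^2\Psi(1_{L'}+1_L)$. Hence (15) is a nonnegative combination of indicators on the sets $D\cup\{i\}$ and $D\cup\{i,q\}$, which have at most $h$ players. ∎

By Lemmas 13–15, $F_1$ is local. Together with Lemma 11 and Theorem 9, this proves our main result.

**Theorem 16.** *There is an absolute constant $k_0$ with the following property. Fix $k\ge k_0$ and $l>k/2$. Then the core of every $k$-additive $l$-monotone game on $n$ players has an exact extended formulation with $O(n^{\lfloor k/2\rfloor+1})$ variables and inequalities. The formulation has $O(n^k)$ equations and nonzero entries, and it can be computed from the Möbius coefficients with $O(n^k)$ arithmetic operations.*

**Corollary 17.** *Under the hypotheses of Theorem 10 or Theorem 16, membership testing, valid-inequality testing, separation and optimization over the core each reduce to an explicit linear program with $O(n^k)$ nonzero entries.*

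Here $l$-monotonicity is a promise about the input. The construction does not test it, so there is no conflict with the hardness results of [14].

### 4.4 A lower bound

**Theorem 18.** *For $n>k\ge2$ there is a $k$-additive $k$-monotone game $v$ with real coefficients such that $\mathrm{xc}(C(v))\ge\binom{n-1}k^{1/2}$.*

*Proof.* We use the following fact [15, Theorem 5.1]. If the vertex coordinates of a full-dimensional polytope generate a field of transcendence degree $g$ over $\mathbb Q$, then its extension complexity is at least $\sqrt g$.

Choose the coefficients $m^v(K)$ with $|K|=k$ positive and algebraically independent, and set all others to zero. The core has dimension $n-1$, and deleting the last coordinate maps it bijectively onto a full-dimensional polytope.

For $S\subseteq N\setminus\{n\}$ we have $v(S)=x^\sigma(S)$ whenever $S$ is an initial segment of $\sigma$. So the field generated by the vertex coordinates of the image contains these values. By Möbius inversion it contains $\binom{n-1}k$ of the chosen coefficients. ∎

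This game is $l$-monotone for every $l$. Since $\lfloor k/2\rfloor+1\le l$ when $k<2l$, Theorems 16 and 18 give the following.

**Corollary 19.** *For all but finitely many pairs $2\le l\le k$ with $k\ne2l$, the cores of $k$-additive $l$-monotone games have extension complexity $O(n^l)$ if and only if $k<2l$.*

## 5 Discussion and open directions

For large $k$, small exact lifts of the core exist at every monotonicity order above $k/2$, although the cone of games is already hard at order $k-2$. Our arguments leave three questions.

1. **The remaining pairs.** We have not computed $k_0$, and our estimates would make it very large. The pairs with $k<k_0$ and $k/2<l<\min\{k-3,\,3k/4+1\}$ are not covered. The first is $(9,5)$. We expect that none of them is a true exception.

2. **The boundary $k=2l$.** A coalition of size $2l$ cannot be covered by two overlapping $l$-sets, so our splitting stops there. Theorem 18 excludes size $O(n^l)$ for $k>2l$, but it says nothing about larger polynomial sizes. Corollary 19 leaves $k=2l$ undecided.

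3. **The exact exponent.** In the range we cover, the upper and lower bounds differ by a factor $\sqrt n$ for odd $k$ and a factor $n$ for even $k$. Which bound is closer to the truth?
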